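# A note on the hardness of set union knapsack with bounded frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arulselvan showed that a greedy algorithm approximates the set union knapsack problem within $1-e^{-1/d}\ge \frac1{d+1}$ when every element lies in at most $d$ items. Assuming that NP does not have deterministic subexponential-time algorithms, we prove that this guarantee is optimal up to a factor of 4. For every fixed $d\ge3$ and $\varepsilon>0$, no polynomial-time algorithm achieves the factor $\frac{4(1-2^{-d})}{d+1}+\varepsilon$, even with unit weights and profits. Under the randomized form of the same assumption, we show that no polynomial-time algorithm achieves the factor $C\log d/\sqrt d$ for densest $k$-subgraph on graphs of maximum degree $d$, where $C$ is an absolute constant and $d$ is large.

Keywords: hardness of approximation, set union knapsack, densest $k$-subgraph, Grassmann expansion

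## 1. Introduction

An instance of the set union knapsack problem (SUKP) [10] consists of weighted elements, items and a budget $B$. Each item is a set of elements and carries a profit. For a set $T$ of items, let $W(T)$ be the weight of their union. The goal is to maximize the profit of $T$ subject to $W(T)\le B$. Unit weights and profits give the densest $k$-subhypergraph problem. If in addition every item has two elements, we get densest $k$-subgraph. The *frequency* of an element is the number of items containing it.

For frequency at most $d$, Arulselvan [3] proved that a greedy algorithm achieves the factor $1-e^{-1/d}$, and left open whether the analysis is tight. Behind this lies a broader question: must every efficient algorithm lose a factor linear in $d$?

The lower bounds we know of do not answer it. Those in [7, 12, 16] are expressed in the size of the instance and use unbounded frequencies. Khot [13] excluded an approximation scheme for densest $k$-subgraph unless NP has randomized subexponential-time algorithms. Rashkovits [17] excludes one at degree 13 unless P = NP, conditionally on statements in a recent OpenAI preprint. Gandhi and Kortsarz [9] related the case $d=2$ of SUKP to the Small Set Expansion Hypothesis.

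We show that the answer is yes, assuming $\mathrm{NP}\not\subseteq\bigcap_{c>0}\mathrm{DTIME}(2^{n^c})$. For every fixed $d\ge3$, the approximation threshold then lies between $\frac1{d+1}$ and

$$\rho_d=\frac{4(1-2^{-d})}{d+1}$$

(Theorem 2.10). For example, $\rho_3=7/8$. The result also holds for densest $k$-subhypergraph of maximum degree $d$. With BPTIME in place of DTIME, the same construction gives a hardness ratio of $\Omega(\sqrt d/\log d)$ for densest $k$-subgraph of maximum degree $d$ (Theorem 2.11). Neither unique games nor the Small Set Expansion Hypothesis is used.

A gap linear in $d$ requires two things. A good solution must use a constant fraction of the $d$ items at a typical element it pays for. In a bad instance, every selection of comparable size must pay for a constant fraction of its elements almost without sharing them. Standard PCP reductions fail the second requirement, because one can select all the items attached to a few questions.

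Our items are tuples of linear forms, given as low-rank tensors. Such a tensor has many decompositions, and this hides the question that produced it. We show that for an unsatisfiable formula every set of elements looks Fourier-uniform from almost every question. Expansion in the space of matrices then limits the sharing.

Several ingredients come from earlier work. Starting from minimum distance in order to obtain a homogeneous, mixing PCP is Khot's idea [13]. The use of sums of rank-one matrices is taken from Golowich's Grassmannian expanders [11]. The expansion theorem is that of Khot, Minzer and Safra [14], in the matrix form of [5] and with the bounds of Ellis, Kindler and Lifshitz [8]. That theorem and the PCP theorem [2] are the only deep results we use.

## 2. Reduction and Analysis

We first fix notation. Write $\mathbb F=\mathbb F_2$ and $H=(\mathbb F^m)^{\otimes D}$. Logarithms are in base 2. A nonzero linear form on $H$ equals 1 on a product of $D$ independent uniform vectors with probability between $2^{-D}$ and $1/2$. For a real function on matrices over $\mathbb F$, put $\hat f(\alpha)=\mathbb E f(A)\chi_\alpha(A)$, where $\chi_\alpha(A)=(-1)^{\langle\alpha,A\rangle}$.

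We reduce from a 3SAT formula of size $n$. The *YES case* is that it is satisfiable, and the *NO case* is that it is not. Fix $c>0$ and let $m=\lceil n^c\rceil$. The other parameters of the two procedures below are constants independent of $n$.

Lemma 2.1 will turn the formula into a list of tensors $b\in H$, called *checks*. Each is given as a sum of $r\ge2$ product tensors. The first procedure has parameters $s\ge2$ and $k_1,\dots,k_D\ge r$. All its choices are uniform and independent.

**CELL**

1. Draw a check $b=\sum_{i\le r}e_{1,i}\otimes\cdots\otimes e_{D,i}$ and vectors $g_{j,i}\in\mathbb F^m$ for $j\le D$, $i\le s$.
2. Set $M^0=(1)$.
3. **for** $j=1,\dots,D$ **do**
   - Draw $k_j$ linear combinations $u_{j,i}$ of the entries of $M^{j-1}$.
   - Draw $k_j$ linear combinations $v_{j,i}$ of $e_{j,1},\dots,e_{j,r},g_{j,1},\dots,g_{j,s}$.
   - Set $M^j=(u_{j,i}\otimes v_{j,i})_{i\le k_j}$.
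4. Return $M=M^D$.

The choices in Step 1 form the *seed* $\omega$. The record of all choices is the *question* $Q$. Given the seed, $Q$ is determined by a constant number of fair coins. For a uniform $A\in\mathbb F^{\ell\times k_D}$, the *value* of the cell is $X=AM\in H^\ell$. Let $\mu$ be its law.

Fix a seed, and let $V_j$ be the span of the $e_{j,i}$ and $g_{j,i}$. Call a space *possible at level $j$* if it can occur as the span of $M^j$. These are the spaces spanned by $k_j$ tensors $u_i\otimes v_i$, with all $v_i\in V_j$ and all $u_i$ in one possible space at level $j-1$. By induction, the span of any $r$ product tensors with factors in $V_1,\dots,V_j$ is possible.

In particular, for every $a\in\mathbb F^\ell$, the value $a\otimes b$ arises from the seed with probability at least $2\kappa$. Here $2\kappa$ is the probability of one outcome of the coins, including those for $A$. Let $\nu$ be the law of $a\otimes b$ for uniform $a$ and $b$. Then $\mu\ge2\kappa\nu$ and $\mu(0)\ge2\kappa$.

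The *noise chain* on the support of $\mu$ is defined as follows. For $x\ne0$, it moves from $x$ to $0$ with probability $\kappa\nu(x)/\mu(x)$, and from $0$ to $x$ with probability $\kappa\nu(x)/\mu(0)$. Otherwise it stays put, which always has probability at least $1/2$. The chain is reversible for $\mu$ and has spectrum in $[0,1]$. Its Dirichlet form is $\kappa\mathcal E$, where

$$\mathcal E(\psi)=\mathbb E_{a,b}\,(\psi(a\otimes b)-\psi(0))^2 .$$

The second procedure takes questions $\mathbf Q=(Q_1,\dots,Q_K)$ and a matrix $A=(A_1|\cdots|A_K)\in\mathbb F^{\ell\times Kk_D}$.

**MIX**$(\mathbf Q,A)$

1. Set $X_j=A_jM(Q_j)$ for $j=1,\dots,K$.
2. **repeat** $t$ times: choose a uniform $j$ and move $X_j$ by one step of the noise chain.
3. Return $Y$, the tuple $(X_1,\dots,X_K)$ in uniformly random order.

For independent uniform inputs, $Y$ has law $\mu^K$. The joint law of $(\mathbf Q,A,Y)$ can be computed in time $2^{O(m)}$.

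We begin the analysis with the checks. Separating rank one from higher rank by weight is an idea from [4, 6].

**Lemma 2.1.** *For every $c>0$ and $\Lambda>1$ there are constants $D,r$ and $0<\gamma<1$, and a list of checks computable in time $2^{O(m)}$, with the following properties. In the YES case, some $z\in H\setminus\{0\}$ has $\Pr_b[\langle z,b\rangle=1]\le\gamma/\Lambda$. In the NO case, every $z\ne0$ has $\Pr_b[\langle z,b\rangle=1]\ge\gamma$.*

*Proof.* Apply the PCP theorem, and write each clause as two quadratic equations using an auxiliary variable. Homogenize with a variable $y_0$. This gives polynomially many equations $\langle y\otimes y,E\rangle=0$, where each $E$ has $O(1)$ nonzero entries. In the YES case, some $y$ with $y_0=1$ satisfies all of them. In the NO case, every such $y$ violates at least a fraction $\gamma_0$, for an absolute rational constant $0<\gamma_0\le1/5$.

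After padding, regard $y$ as a member of $(\mathbb F^m)^{\otimes p}$ for a constant $p$. Let $e_0$ be the unit vector of $y_0$. Let $u,v$ be independent, each a sum of a sufficiently large constant number of independent uniform product tensors. Then $0\le\mathbb E(-1)^{\langle y,u\rangle}\le1/100$ for all $y\ne0$. Define a random tensor $b_0$ to be

- $u\otimes(u+e_0)$ with probability $1/3$;
- a uniform equation $E$ with probability $1/3$;
- $u\otimes v$ with probability $\gamma_0$;
- zero otherwise.

In the YES case, $z=y\otimes y$ has $\Pr[\langle z,b_0\rangle=1]\le\gamma_0/4$.

In the NO case this probability is at least $\gamma_0/3$ for every nonzero matrix $z$. If $z$ has rank at least 2, then $\langle z,u\otimes v\rangle=1$ with probability at least $\frac38(0.99)^2>\frac13$. If $z=y\otimes y'$, the first type of check has value $\langle y,u\rangle(\langle y',u\rangle+y'_0)$. This is 1 with probability at least $1/5$ unless $y=y'$ and $y_0=1$. In that remaining case, at least a fraction $\gamma_0$ of the equations is violated.

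Let $b$ be the tensor product of $\tau$ independent copies of $b_0$, where $(4/3)^\tau\ge\Lambda$. Put $D=2p\tau$ and $\gamma=(\gamma_0/3)^\tau$. In the YES case use $(y\otimes y)^{\otimes\tau}$. In the NO case contract $z$ with one factor of $b$ at a time. A nonzero slice shows that each contraction stays nonzero with probability at least $\gamma_0/3$. Finally, $b$ is a sum of a constant number of product tensors, and its distribution is uniform on a list of length $2^{O(m)}$. □

The next two lemmas show that the value of a cell hides its question.

**Lemma 2.2.** *Let $\eta>0$, and let $k$ be sufficiently large in terms of $\ell$ and $\eta$. Let $U,V$ be any finite spaces over $\mathbb F$. For independent uniform $a_i\in\mathbb F^\ell$, $u_i\in U$ and $v_i\in V$, put $X=\sum_{i\le k}a_i\otimes u_i\otimes v_i$. Then every real function $h$ satisfies*

$$\operatorname{Var}\mathbb E[h(X)\mid u,v]\le\eta\operatorname{Var}h(X).$$

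*Proof.* Normalize $h(X)$ to have mean 0 and variance 1. Write $h_a(u,v)=h(X)$ and $F=\mathbb E_ah_a$. Take the Fourier transform in $v$, with frequencies $\xi\in(V^*)^k$. Let $|\xi|$ be the number of nonzero entries of $\xi$, and put $w_a(\xi)=\mathbb E_u\hat h_a(u,\xi)^2$. Fix a cutoff $L_0$.

If $a_i=0$ and $\xi_i\ne0$ for some $i$, then $\hat h_a(u,\xi)=0$. By Cauchy–Schwarz,

$$\sum_{|\xi|>L_0}\mathbb E_u\hat F(u,\xi)^2\le(1-2^{-\ell})^{L_0}\sum_\xi\mathbb E_aw_a(\xi)=(1-2^{-\ell})^{L_0}.$$

For the low frequencies, partition $[k]$ into $2^\ell$ classes according to $a_i$. For a class $J$ and $\Gamma\in GL(\mathbb F^J)$, the map $(u_J,v_J)\mapsto(\Gamma^{-\top}u_J,\Gamma v_J)$ preserves $X$. So $w_a$ is invariant under the action of $GL(\mathbb F^J)$ on $\xi_J$.

If $\xi_J\ne0$, choose $x\in V$ with $(\xi_i(x))_{i\in J}\ne0$. A uniform $\Gamma$ sends this vector to a uniform nonzero vector of $\mathbb F^J$. Hence, in the orbit of $\xi$ under the product of these groups, the fraction with at most $L_0$ nonzero entries is at most $(|J|+1)^{L_0}/(2^{|J|}-1)$.

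As $k\to\infty$, all classes have size at least $k2^{-\ell-1}$ with probability $1-o(1)$. For such $a$ we get $\sum_{1\le|\xi|\le L_0}w_a(\xi)\le o(1)\|h_a\|^2$. By Cauchy–Schwarz, the remaining $a$ contribute a function of norm $o(1)$ to $F$. Therefore

$$\|F-\mathbb E_vF\|^2\le(1-2^{-\ell})^{L_0}+o(1).$$

The same holds with $u$ in place of $v$, and $\operatorname{Var}F$ is at most the sum of these two quantities. Choose $L_0$ and then $k$ large. □

**Lemma 2.3.** *Given $\ell,D,r$ and $\lambda>0$, the constants $k_j$ and $s$ can be chosen so that, for every real function $h$,*

$$\operatorname{Var}\mathbb E[h(X)\mid Q]\le\lambda^2\operatorname{Var}h(X).$$

*Proof.* Put $\eta=\lambda^2/(2D)$, $k_{D+1}=\ell$ and $u_{D+1}=X$. Choose $k_D,\dots,k_1$ in this order, so that Lemma 2.2 applies with $(k_{j+1},k_j)$ in place of $(\ell,k)$.

First condition on $\omega$. Let $Q^j$ be the choices made up to the end of round $j$. We claim that, for every $h$,

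$$\operatorname{Var}\mathbb E[h(u_{j+1})\mid Q^j]\le j\eta\operatorname{Var}h(u_{j+1}).$$

This is trivial for $j=0$. For $j\ge1$, split the variance on the left by conditioning on $Q^{j-1}$. By Lemma 2.2, the expected conditional variance is at most $\eta\operatorname{Var}h(u_{j+1})$. The other term is $\operatorname{Var}\mathbb E[h'(u_j)\mid Q^{j-1}]$, where $h'(u_j)=\mathbb E[h(u_{j+1})\mid u_j]$. The induction hypothesis bounds it by $(j-1)\eta\operatorname{Var}h(u_{j+1})$, which proves the claim.

It remains to show that $\operatorname{Var}\mathbb E[h(X)\mid\omega]\le\lambda^2/2$ when $h(X)$ has mean 0 and variance 1. Let $v$ be the collection of all $v_{j,i}$, and put $h_0(v)=\mathbb E[h(X)\mid v]$. Call the coins *good* if, for every $j$, the coefficients of the $g_{j,i}$ in $v_{j,1},\dots,v_{j,k_j}$ form independent rows. Given good coins, $v$ is uniform.

Put $p=\sum_j2^{2k_j-s}$, and take $s$ so large that $p\le1/2$. The coins are bad with probability at most $p$. If $\bar h$ is the mean of $h_0$ under uniform $v$, then $(1-p)\bar h^2\le1$. So $\phi=h_0-\bar h$ has $\mathbb E\phi^2\le3$. By Cauchy–Schwarz,

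$$\|\mathbb E[\phi1_{\rm bad}\mid\omega]\|^2\le3p.$$

Expand $\|\mathbb E[\phi1_{\rm good}\mid\omega]\|^2$ using two samples $v,\tilde v$ with the same seed. If their coefficient rows are jointly independent for every $j$, then $v$ and $\tilde v$ are independent and uniform, and the contribution is zero. Given good coins for one sample, joint independence fails with probability at most $p$. Since $2\phi(v)\phi(\tilde v)\le\phi(v)^2+\phi(\tilde v)^2$, this squared norm is also at most $3p$. Thus $\operatorname{Var}\mathbb E[h(X)\mid\omega]\le12p$, and it suffices to take $s$ large. □

In the next three lemmas, $C$ and the implied constants may depend on $\ell,D,r,\gamma,s$ and the $k_j$, but not on $n$, $K$ or $t$. The value of $C$ may change between occurrences. The following proof uses the standard self-correction argument, as in [1].

**Lemma 2.4.** *Let $\sigma:H^\ell\to\mathbb F$. Suppose that $A\mapsto\sigma(AM)$ is linear for all but a fraction $p$ of the questions. Then there is a linear $z:H^\ell\to\mathbb F$ such that, for all but a fraction $Cp$ of the seeds, $\sigma=z$ on every value that can arise from the seed.*

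*Proof.* Call a seed *clean* if linearity holds for every question extending it. The probability $\eta$ that a seed is not clean is $O(p)$. We may assume that $\eta$ is below a suitable constant, since otherwise the statement is trivial for large $C$. For a clean seed, $\sigma$ is additive on $\mathbb F^\ell\otimes Z$ for every possible space $Z$ at level $D$. We can therefore treat the $\ell$ coordinates separately and assume $\ell=1$.

Put $\phi(x)=\sigma(x_1\otimes\cdots\otimes x_D)$. Any two product tensors with factors in $V_1,\dots,V_D$ lie in a common possible space. So for a clean seed, $\phi$ is multilinear on $V_1\times\cdots\times V_D$. Using the vectors $g_{j,1},g_{j,2}$, we see that additivity of $\phi$ in a given coordinate fails on uniform arguments with probability at most $\eta$. Define

$$\phi(x;y)=\sum_{S\subseteq[D]}\phi(y+x_S),$$

where $x_S$ agrees with $x$ on $S$ and is zero elsewhere.

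Fix $x$, take $y$ uniform, and resample $y_j$ to $y'_j$. Display only coordinate $j$. For each choice of $S\setminus\{j\}$,

$$\phi(y_j+x_j)+\phi(y'_j)=\phi(y_j+y'_j+x_j)=\phi(y_j)+\phi(y'_j+x_j)$$

except with probability $2\eta$. Hence the resampling changes $\phi(x;y)$ with probability $O(\eta)$. Resampling all coordinates shows that, for every $x$, $\phi(x;y)$ equals its majority value $z(x)$ except with probability $O(\eta)$.

Suppose $x,x',x''$ agree outside coordinate $j$ and $x''_j=x_j+x'_j$. Then $\phi(x'';y)=\phi(x;y)+\phi(x';y+x_{\{j\}})$. For small $\eta$, some $y$ gives all three terms their majority values. So $z$ is multilinear, and we regard it as a linear form on $H$.

For a clean seed, $\phi(x;y)=\phi(x)$ when $x_j=g_{j,1}$ and $y_j=g_{j,2}$. It follows that $\phi(x)=z(x)$ for all but a fraction $O(\eta)$ of the $x$. The vectors $g_{j,i}$ and $g_{j,1}+e_{j,i}$ span $V_j$, and choosing one of them for each $j$ gives a uniform $D$-tuple. By a union bound, with probability $1-O(\eta)$ the seed is clean and $\phi=z$ on all of $V_1\times\cdots\times V_D$.

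Finally, suppose a function is additive on every possible space at level $j$ and vanishes on the product tensors with factors in $V_1,\dots,V_j$. We claim that it vanishes on all these spaces. This is clear for $j=0$. For $j\ge1$ and $v\in V_j$, its composition with $u\mapsto u\otimes v$ has the same two properties at level $j-1$, because $k_j\ge2$. By induction, the function vanishes on the tensors $u\otimes v$ that span the possible spaces. Apply the claim to $\sigma-z$. □

For $\psi:H^\ell\to[-1,1]$, put $\psi_Q(A)=\psi(AM)$ and

$$\Delta_Q=\sum_{\alpha\ne\alpha'}\hat\psi_Q(\alpha)^2\hat\psi_Q(\alpha')^2 .$$

The point of the next inequality is that the coefficient of $\mathcal E$ does not depend on the size of the cell.

**Lemma 2.5.** *In the NO case,*

$$\mathbb E_Q\sum_{\alpha\ne0}\hat\psi_Q(\alpha)^4\le C\,\mathbb E_Q\Delta_Q+\frac4\gamma\,\mathcal E(\psi).$$

*Proof.* Put $\psi_0=\psi(0)$. For every $Q$, this is the sum of the $N_0=2^{\ell k_D}$ Fourier coefficients of $\psi_Q$. Let $x_1\ge x_2$ be their two largest absolute values, with $x_1$ attained at $\alpha_Q$. Call $Q$ *pure* if $x_1>10N_0x_2$.

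If $Q$ is not pure, then $x_1^4\le100N_0^2\Delta_Q$. So both $\psi_0^4$ and $\sum_\alpha\hat\psi_Q(\alpha)^4$ are at most $C\Delta_Q$. In particular, the probability $p$ that $Q$ is not pure satisfies $p\psi_0^4\le C\,\mathbb E\Delta_Q$.

If $Q$ is pure, then $\psi_Q$ differs from its largest Fourier term by less than $x_1/10$ everywhere. Hence $x_1^4\le2\psi_0^4$, and $\psi_0\psi_Q(A)$ has the sign of $\chi_{\alpha_Q}(A)$. The fourth powers of the other coefficients sum to at most $\Delta_Q$. The left side of the lemma is therefore at most

$$C\,\mathbb E\Delta_Q+2\psi_0^4\Pr[Q\text{ is pure and }\alpha_Q\ne0].\tag{1}$$

Let $\sigma(X)=1$ exactly when $\psi_0\psi(X)<0$. For pure $Q$ we have $\sigma(AM)=\langle\alpha_Q,A\rangle$. Take $z$ from Lemma 2.4.

If $z=0$, the probability in (1) is at most $Cp$, and we are done. If $z\ne0$, Lemma 2.1 gives $\Pr[z(a\otimes b)=1]\ge\gamma/2$. Every $a\otimes b$ can arise from a seed with check $b$, so $\Pr[\sigma(a\otimes b)=1]\ge\gamma/2-Cp$. Thus $\mathcal E(\psi)\ge\psi_0^2(\gamma/2-Cp)$, and

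$$\psi_0^4\le\frac2\gamma\left(\mathcal E(\psi)+Cp\psi_0^4\right).$$

Substitute this in (1). □

**Lemma 2.6.** *Given $\ell$ and $\zeta,c>0$, the parameters can be chosen so that the following hold for all sufficiently large $K$.*

*(a) In the YES case, there are vectors $x(\mathbf Q)\in\mathbb F^{Kk_D}$ and a map $\operatorname{val}$ into $\mathbb F^\ell$ with $\Pr[x(\mathbf Q)=0]\le\zeta$ and $\Pr[\operatorname{val}(Y)\ne Ax(\mathbf Q)]\le\zeta$.*

*(b) In the NO case, let $h$ take values in $[0,1]$ and put $f_{\mathbf Q}(A)=\mathbb E[h(Y)\mid\mathbf Q,A]$. For all but a fraction $\zeta$ of the $\mathbf Q$, every Fourier coefficient of $f_{\mathbf Q}-\mathbb Eh(Y)$ has absolute value at most $\zeta$.*

*Proof.* Choose $\lambda\le1/8$ with $\lambda^2+3\sqrt\lambda\le\zeta^5/2$. Then set $t_0=8/(\lambda^2\zeta^5)$ and choose $\Lambda>1$ with $2(t_0+1)/\Lambda\le\zeta$. Apply Lemma 2.1 and then Lemma 2.3. This fixes $\gamma$ and $\kappa$. Put $t=\lceil t_0/(\kappa\gamma)\rceil$. The number $K$ is chosen last.

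(a) Take $z$ from Lemma 2.1. Let $x(\mathbf Q)$ list the values of $z$ on the entries of all the $M(Q_j)$. Let $\operatorname{val}(Y)=\sum_j\langle z,Y_j\rangle$, with $z$ applied to each of the $\ell$ entries. Before the noise, this sum equals $Ax(\mathbf Q)$. By stationarity, each step changes it with probability at most $2\kappa\gamma/\Lambda$. The total error is at most $2(t_0+1)/\Lambda\le\zeta$.

With probability at least $\kappa$, the coins of a cell make the first entry of $M$ equal to $g_{1,1}\otimes\cdots\otimes g_{D,1}$. So $\Pr[x(\mathbf Q)=0]\le(1-\kappa2^{-D})^K\le\zeta$ for large $K$.

(b) Let $\mathcal N$ be the operator of one noise step in MIX, and let $h_{\rm sym}$ be the symmetrization of $h$. Then $f=\mathcal N^th_{\rm sym}$ is symmetric, and $f_{\mathbf Q}(A)=f(X_1,\dots,X_K)$ with the $X_j$ as in Step 1. Set $f=0$ outside the support of $\mu^K$. For $\alpha=(\alpha_1|\cdots|\alpha_K)$, let $\operatorname{supp}\alpha=\{j:\alpha_j\ne0\}$. We treat three ranges of support.

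*Large support.* Let $\mathcal E_j(f)$ be $\mathcal E$ applied in coordinate $j$ and averaged over the other coordinates. The spectrum of $\mathcal N$ lies in $[0,1]$, so

$$\frac\kappa K\sum_j\mathcal E_j(f)=\langle f,f-\mathcal Nf\rangle\le\max_{0\le x\le1}x^{2t}(1-x)\le\frac1{2t}.$$

Fix $j$, the other questions and the other blocks $\alpha_{-j}$. Apply Lemma 2.5 to

$$\psi(x)=\mathbb E_{A_{-j}}\left[f(x,X_{-j})\chi_{\alpha_{-j}}(A_{-j})\right],$$

which has $\hat\psi_{Q_j}(\alpha_j)=\hat f_{\mathbf Q}(\alpha)$. Sum over $\alpha_{-j}$, average over the other questions, and sum over $j$.

The $\Delta$ terms involve each ordered pair of frequencies differing in exactly one block once. They total at most $\mathbb E(\sum_\alpha\hat f_{\mathbf Q}(\alpha)^2)^2\le1$. By Parseval, the $\mathcal E$ terms total $\sum_j\mathcal E_j(f)$. Hence

$$\mathbb E\sum_\alpha|\operatorname{supp}\alpha|\,\hat f_{\mathbf Q}(\alpha)^4\le C+\frac{2K}{t_0}.$$

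For large $K$, this gives

$$\mathbb E\sum_{|\operatorname{supp}\alpha|>\lambda^2K}\hat f_{\mathbf Q}(\alpha)^4\le\frac{C}{\lambda^2K}+\frac{\zeta^5}4\le\frac{\zeta^5}2.\tag{2}$$

*Small nonempty support.* For $1\le|J|\le\lambda^2K$, define

$$\Phi_J=\sum_{\operatorname{supp}\alpha=J}\hat f_{\mathbf Q}(\alpha)^3\chi_\alpha(A),\qquad p_J(\mathbf Q)=\sum_{\operatorname{supp}\alpha=J}|\hat f_{\mathbf Q}(\alpha)|^3,\qquad\Phi=\sum_J\Phi_J .$$

Then $|\Phi_J|\le p_J$, $\sum_Jp_J\le1$ and $\|\Phi\|\le1$. Let $\mathcal P$ be conditional expectation given $(X_1,\dots,X_K)$. The expected sum of fourth powers in this range is $\langle f,\Phi\rangle=\langle f,\mathcal P\Phi\rangle\le\|\mathcal P\Phi\|$.

The functions of one pair $(Q_j,A_j)$ split orthogonally into three spaces:

- the constants;
- the space $\mathcal L_1$ of mean-zero functions of $Q_j$;
- the space $\mathcal L_2$ of functions with mean zero given $Q_j$.

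Conditional expectation given $X_j$ is a contraction that preserves mean zero. By Lemma 2.3 and duality, it has norm at most $\lambda$ on $\mathcal L_1$.

Write $\Phi_J=\sum_S\Phi_{J,S}$, where $\Phi_{J,S}$ is of type $\mathcal L_2$ on $J$, of type $\mathcal L_1$ on $S$, and constant elsewhere. Then $\|\mathcal P\Phi_{J,S}\|\le\lambda^{|S|}\|\Phi_{J,S}\|$, and images with different $J\cup S$ are orthogonal. Two applications of Cauchy–Schwarz give

$$\begin{aligned}\|\mathcal P\Phi\|^2&\le\sum_{J,S}2^{|J|+|S|}\|\mathcal P\Phi_{J,S}\|^2\\&\le\Big(\sum_{J,S}4^{|S|}\|\mathcal P\Phi_{J,S}\|^2\Big)^{1/2}\Big(\sum_J4^{|J|}\|\mathcal P\Phi_J\|^2\Big)^{1/2}\\&\le\Big(\sum_J4^{|J|}\|\mathcal Pp_J\|^2\Big)^{1/2}.\end{aligned}$$

Let $R\subseteq[K]$ contain each index independently with probability $\lambda^2$. Let $p_{J,S}$ be the component of $p_J$ that is of type $\mathcal L_1$ on $S$ and constant elsewhere. Then

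$$\|\mathcal Pp_J\|^2\le\sum_S\lambda^{2|S|}\|p_{J,S}\|^2=\mathbb E_R\,\mathbb E\big[p_J\cdot\mathbb E[p_J\mid\mathbf Q_R]\big].$$

Since $f$ is symmetric, $\mathbb E[p_J\mid\mathbf Q_R]$ is unchanged when $J$ is moved by a permutation fixing $R$ pointwise. Together with $\sum_Jp_J\le1$, this gives

$$\mathbb E[p_J\mid\mathbf Q_R]\le\binom{K-|R|}{|J\setminus R|}^{-1}.$$

If $|R|\le K/2$, the right side is at most $(2\lambda^2)^{|J\setminus R|}$. Also $\Pr[|R|>K/2]\le(2\lambda)^K$. So for $K\ge2$,

$$4^{|J|}\|\mathcal Pp_J\|^2\le\left((12\lambda^2)^{|J|}+(8\lambda)^K\right)\mathbb Ep_J\le76\lambda^2\,\mathbb Ep_J .$$

Summing over $J$ yields

$$\mathbb E\sum_{1\le|\operatorname{supp}\alpha|\le\lambda^2K}\hat f_{\mathbf Q}(\alpha)^4\le\|\mathcal P\Phi\|\le3\sqrt\lambda.\tag{3}$$

*Empty support.* The same decomposition shows that $\mathcal P$ has norm at most $\lambda$ on mean-zero functions of $\mathbf Q$. By duality, $\hat f_{\mathbf Q}(0)$ has variance at most $\lambda^2$. It lies in $[0,1]$ and has mean $\mathbb Eh(Y)$.

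Together with (2) and (3), this bounds the expected sum of fourth powers of all coefficients of $f_{\mathbf Q}-\mathbb Eh(Y)$ by $\zeta^5$. Markov's inequality proves (b). □

We now quote the expansion theorem. A *zoom of order $j$* in $\mathbb F^{L\times k}$ is a coset of a subspace $U\otimes V$, where $U\le\mathbb F^L$, $V\le\mathbb F^k$ and $\operatorname{codim}U+\operatorname{codim}V\le j$.

**Theorem 2.7** ([8, Theorem 1.6]). *There are absolute constants $C_1,C_2$ with the following property. Let $S\subseteq\mathbb F^{L\times k}$ be nonempty and let $i\ge1$ be an integer. Suppose that a uniform member of $S$ plus a uniform rank-one matrix lies in $S$ with probability at least $2^{-i}$. Then $S$ has density at least $2^{-C_2i^2}$ in some zoom of order $C_1i$.*

Let $q\ge2$ be a power of two, and put $L=\ell+\log q$. Let $\Pi:\mathbb F^L\to\mathbb F^\ell$ be a uniform linear surjection.

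**Lemma 2.8.** *For $0<\theta\le1/2$ there are $r_0=O(\log\frac1\theta)$ and $\varepsilon_0=2^{-O(\log^2(1/\theta))}$, depending only on $\theta$, such that the following holds whenever $2^{-k}\le\theta^4/2$. Suppose $f:\mathbb F^{\ell\times k}\to[0,1]$ has $\mathbb Ef\le\varepsilon_0$ and $|\hat f(\alpha)|\le\varepsilon_02^{-r_0\ell}$ for all $\alpha\ne0$. Then*

$$\Pr_{A\in\mathbb F^{L\times k}}\left[\mathbb E_\Pi f(\Pi A)\ge\tfrac1q+3\theta\right]\le\theta\,\mathbb Ef.$$

*Proof.* Let $S$ be the set of matrices in the event. A *fibre* is a set $\{A:\Pi A=A'\}$, indexed by $(\Pi,A')$. Call it *marked* if $f(A')\ge\theta$. At most a fraction $\mathbb Ef/\theta$ of the fibres is marked. For $A\in S$, the fibre through $A$ is marked for at least a fraction $1/q+2\theta$ of the $\Pi$.

We prune $S$. Call a fibre *heavy* if the current set has density at least $\theta^3$ in it. Repeatedly delete a matrix whose fibre is heavy for less than a fraction $1/q+\theta$ of the $\Pi$.

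Charge each deleted matrix to those of its marked fibres that are not heavy at that moment. They account for at least a fraction $\theta$ of the $\Pi$. Each fibre is charged by at most a fraction $\theta^3$ of its members. So the deleted matrices have measure at most $\theta^{-1}\cdot\theta^3\cdot\mathbb Ef/\theta=\theta\,\mathbb Ef$. It suffices to prove that the remaining set $S_0$ is empty.

Suppose it is not. For $U\le\mathbb F^L$, let $\mathcal P_U$ average over translations by $U\otimes\mathbb F^k$. The stopping rule gives

$$\mathbb E_\Pi\|\mathcal P_{\ker\Pi}1_{S_0}\|^2\ge\theta^4\|1_{S_0}\|^2 .$$

Replacing $\ker\Pi$ by the span of a uniform nonzero vector $a\in\ker\Pi$ can only increase the left side. Thus adding $a\otimes w$, for uniform $w\in\mathbb F^k$, keeps a uniform member of $S_0$ in $S_0$ with probability at least $\theta^4$. Conditioning on $w\ne0$ leaves at least $\theta^4/2$. By Theorem 2.7, $S_0$ has density $2^{-O(\log^2(1/\theta))}$ in a zoom of order $r_0=O(\log\frac1\theta)$.

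Next we enlarge the space $U$ of this zoom to $\mathbb F^L$. Let $S_0$ have density $\rho$ in a coset $Z$ of $U\otimes V$, where $U\ne\mathbb F^L$. We have $\Pr[\ker\Pi\subseteq U]\le1/q$. So some $\Pi$ with $\ker\Pi\not\subseteq U$ gives heavy fibres for at least a fraction $\theta$ of $S_0\cap Z$.

It follows that $S_0$ has density at least $\rho\theta^4$ in $Z+\ker\Pi\otimes\mathbb F^k$. This set is a disjoint union of cosets of $(U+\ker\Pi)\otimes V$, and one of them has density at least $\rho\theta^4$. After at most $r_0$ such steps, we reach a coset $Z$ of $\mathbb F^L\otimes V$ in which the density is at least some $\rho_*=2^{-O(\log^2(1/\theta))}$ depending only on $\theta$.

Set $\varepsilon_0=\theta\rho_*$. Since $S_0\subseteq S$, the mean of $\mathbb E_\Pi f(\Pi A)$ over $Z$ is at least $3\varepsilon_0$. On the other hand, each $\Pi Z$ is an affine space of codimension at most $r_0\ell$. The mean of $f$ on it is at most $\mathbb Ef+2^{r_0\ell}\max_{\alpha\ne0}|\hat f(\alpha)|\le2\varepsilon_0$, a contradiction. □

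**Lemma 2.9.** *Let $0<\eta\le1/q$. There is $\ell=O(\log^2\frac1\eta)$, depending only on $\eta$, such that the following holds with $\beta=2^{-\ell}$ and $\delta=\beta/q$. For every $c>0$, one can compute in time $2^{O(n^c)}$ the law of a pair $(I,Y)$, with $I$ uniform, that has these properties.*

*(a) In the YES case, there are sets $T,G$ with*

$$\Pr[I\in T]=\delta,\qquad\Pr[Y\in G]\le(1+\eta)\beta,\qquad\Pr[I\in T,\ Y\notin G]\le\eta\delta.$$

*(b) In the NO case, all functions $g,h$ with values in $[0,1]$ and $\mathbb Eh(Y)\le\beta/\eta$ satisfy*

$$\mathbb E[g(I)h(Y)]\le\left(\tfrac1q+\eta\right)\mathbb Eg(I)+\eta\delta.$$

*Proof.* Apply Lemma 2.8 with $\theta=\eta^3/3$, and take the least $\ell\ge1$ with $2\beta/\eta\le\varepsilon_0$. Apply Lemma 2.6 with $\zeta=\min\{\eta\delta/3,\ \varepsilon_02^{-r_0\ell}\}$, taking $K$ large enough that also $2^{-Kk_D}\le\theta^4/2$. Let $I=(\mathbf Q,A)$ with $A$ uniform in $\mathbb F^{L\times Kk_D}$, and let $Y=\mathrm{MIX}(\mathbf Q,\Pi A)$. The matrix $\Pi A$ is uniform and independent of $\mathbf Q$.

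(a) Let $G=\{\operatorname{val}=0\}$, which has probability at most $\beta+2\zeta$. If $x(\mathbf Q)\ne0$, put $(\mathbf Q,A)$ in $T$ when $Ax(\mathbf Q)=0$. This selects a fraction $2^{-L}=\delta$ of the matrices. If $x(\mathbf Q)=0$, select any fraction $\delta$. Then $\Pr[I\in T,\ Y\notin G]\le\zeta$.

(b) We have $\mathbb E[h(Y)\mid I]=\mathbb E_\Pi f_{\mathbf Q}(\Pi A)$. For all but a fraction $\zeta$ of the $\mathbf Q$, the function $f_{\mathbf Q}$ has mean at most $2\beta/\eta$ and satisfies the hypotheses of Lemma 2.8. So $\mathbb E[h(Y)\mid I]>1/q+\eta$ has probability at most $\zeta+2\theta\beta/\eta\le\eta\delta$. □

**Theorem 2.10.** *Fix $d\ge3$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\bigcap_{c>0}\mathrm{DTIME}(2^{n^c})$, no polynomial-time algorithm achieves the factor $\rho_d+\varepsilon$ for SUKP with frequencies at most $d$. This holds even with unit weights and profits.*

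*Proof.* We may assume $\rho_d+\varepsilon<1$. Apply Lemma 2.9 with $q=2$ and a small rational $\eta$, so that $\beta=2\delta$.

The items are the values of $I$, each with profit 1. For each tuple $(y,i_1,\dots,i_d)$, create an element that belongs to the items $i_1,\dots,i_d$ and has weight

$$\Pr[Y=y]\prod_{j=1}^d\Pr[I=i_j\mid Y=y].$$

All frequencies are at most $d$. With $p_T(y)=\Pr[I\in T\mid Y=y]$ and $\phi(p)=1-(1-p)^d$, we have

$$W(T)=\mathbb E\,\phi(p_T(Y)).$$

In the YES case, take $T$ and $G$ from the lemma. The concave function $\phi$ lies below its tangent $a_0+a_1p$ at $1/2$. Here $0\le a_0\le1$, $a_1\ge0$ and $a_0+a_1/2=1-2^{-d}$. Use this bound on $G$, and $\phi(p)\le dp$ elsewhere. We obtain

$$W(T)\le2a_0(1+\eta)\delta+a_1\delta+d\eta\delta\le2(1-2^{-d})\delta+(d+2)\eta\delta.\tag{4}$$

In the NO case, let $T$ be any set with $\tau=\Pr[I\in T]\le\delta$. The set $G=\{p_T\ge\eta\}$ has probability at most $\delta/\eta$. So the lemma gives $\Pr[I\in T,\ Y\in G]\le\tau/2+2\eta\delta$. On $G$ we have $\phi(p_T)\ge p_T$, and elsewhere $\phi(p_T)\ge(d-d^2\eta)p_T$. Therefore

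$$W(T)\ge d\tau-d^2\eta\delta-(d-1)\Pr[I\in T,\ Y\in G]\ge\frac{d+1}2\,\tau-(d^2+2d)\eta\delta.\tag{5}$$

Round all weights up to multiples of $1/N$, where $N=2^{O(n^c)}$ is large enough that the total increase is at most $\eta\delta$. Set

$$B=2(1-2^{-d})\delta+(d+3)\eta\delta.$$

In the YES case, a fraction $\delta$ of the items is feasible by (4). In the NO case, (5) shows that a feasible set with $\tau\le\delta$ has $\tau<(\rho_d+\varepsilon)\delta$, provided $\eta$ is small in terms of $d$ and $\varepsilon$. A set with $\tau>\delta$ contains one with $\tau=\delta$, and so is infeasible.

To obtain unit weights, replace an element of weight $w$ by $Nw$ copies and use the budget $\lfloor NB\rfloor$. The instance has size $2^{O(n^c)}$. An algorithm with factor $\rho_d+\varepsilon$ would thus decide 3SAT in time $2^{O(n^c)}$ for every $c>0$. □

For graphs, we combine Lemma 2.9 with random sampling of edges, as in [15, 18].

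**Theorem 2.11.** *There is an absolute constant $C$ such that the following holds for every sufficiently large fixed $d$. Unless $\mathrm{NP}\subseteq\bigcap_{c>0}\mathrm{BPTIME}(2^{n^c})$, no polynomial-time algorithm achieves the factor $C\log d/\sqrt d$ for densest $k$-subgraph on simple bipartite graphs of maximum degree at most $d$.*

*Proof.* Apply Lemma 2.9 with $q\ge4$ and $\eta=1/q$. Put $\Delta=q(L+1)=O(q\log^2q)$. We can choose $q=\Omega(\sqrt d/\log d)$ with $100q\Delta\le d$.

Let $N_I$ be the number of values of $I$, and put $N=200\Delta N_I$. All marginal probabilities of $I$ and $Y$ are multiples of $1/N_I$. Create $qN$ left vertices and $N$ right vertices, as copies of the values of $I$ and of $Y$ respectively, in proportion to their probabilities. Sample $\Delta qN$ edges independently, each by drawing $(I,Y)$ and joining uniform copies of the two values. Delete every edge that is parallel to another or meets a vertex of degree greater than $d$. Put $k_0=\beta N$ and $k=3k_0$.

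In the YES case, $T$ and $G$ have at most $k$ copies together. The expected number of sampled edges between these copies lies between $\frac34\Delta k_0$ and $\Delta k_0$. With probability $1-o(1)$, there are at least $\Delta k_0/2$ such edges.

Given its endpoints, an edge is deleted with probability at most

$$\frac{(q+1)\Delta}d+\frac{\Delta N_I}N\le\frac1{40}.$$

By Markov's inequality, more than $\Delta k_0/4$ of the edges between the copies are deleted with probability at most $1/10$. So with probability at least $2/3$, some $k$ vertices induce at least $\Delta k_0/4$ edges.

In the NO case, fix $k$ vertices. Let $g$ and $h$ give the selected fraction of the copies of each value. Then $\mathbb Eg\le3\delta$ and $\mathbb Eh\le3\beta\le\beta/\eta$. A sampled edge lies inside the set with probability at most $7\delta/q$, so the expected number of such edges is at most $7(L+1)k_0$. By the Chernoff bound, this number reaches $42(L+1)k_0$ with probability at most $2^{-42(L+1)k_0}$. The number of vertex sets is

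$$\binom{(q+1)N}{3k_0}\le(2q/\beta)^{3k_0}=2^{3(L+1)k_0}.$$

With probability $1-o(1)$, all of them induce fewer than $42(L+1)k_0$ edges.

The ratio of the two bounds is $168/q=O(\log d/\sqrt d)$. The reduction takes time $2^{O(n^c)}$, with $c>0$ arbitrary. □

We close with three remarks. First, (4) and (5) also apply to minimum $k$-union, where one chooses $k$ items with the smallest union. Under the assumption of Theorem 2.10, its ratio at frequency $d\ge3$ cannot be $1/\rho_d-\varepsilon$, and $1/\rho_d>(d+1)/4$. Choosing the $k$ smallest items gives ratio $d$, so this threshold is also determined within a factor of 4.

Second, since $c$ is arbitrary, both theorems exclude quasi-polynomial time algorithms as well, under the same assumptions. The reductions are not polynomial, so we do not obtain NP-hardness.

Third, the factor 4 has two sources. In the YES case, the solution uses only about half of the items at a typical element it pays for. In the NO case, Lemma 2.8 allows half of the incidences of a selection to be heavily shared. We do not know whether either loss can be removed under our assumption. For densest $k$-subgraph, the gap between the hardness ratio $\Omega(\sqrt d/\log d)$ and the algorithmic ratio $O(d)$ also remains open under the assumption of Theorem 2.11.
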